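# Exponential Epi-Splines near Zeros of a Density: A Sharp Hölder Threshold and a Failure under Maximal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential epi-splines are dense in the hypo-distance, but those selected by maximum likelihood need not converge as the mesh is refined. We study this question for continuous densities on $[0,1]$ that may have zeros but vanish on no interval. Without soft information, Kullback-Leibler projections of order $p\le2$ always converge uniformly. For $p\ge3$, they converge for every density of Hölder smoothness $\alpha$ if and only if $\alpha\ge\sqrt{p-1}-1$. We then impose $p-1$ continuous derivatives on uniform meshes, which gives the classical logspline model. Order one still converges. For every $p\ge2$, however, there is an infinitely differentiable density with a single zero, at an endpoint, where the projections are unbounded. For quadratics, correct soft information can therefore destroy consistency. The conclusions extend to maximum likelihood estimators when the mesh is refined slowly enough relative to the sample size.

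## 1 Introduction

A density estimate is often used to locate a mode or to bound a peak, and closeness in an integral sense guarantees neither. Royset and Wets [10] accordingly work with the hypo-distance, under which maxima and maximizers are stable. Their estimators are exponential epi-splines, that is, exponentials of piecewise polynomials, fitted by maximum likelihood under constraints called soft information. They show that these functions are hypo-dense and that, on a fixed mesh, the estimators approach a Kullback-Leibler projection. After their Theorem 5, they infer that a fine mesh and a large sample bring the estimator close to the true density. This leaves a natural question: *do the projections converge in the hypo-distance when the mesh is refined?*

For positive densities the theory is well developed. Stone [14, 15] obtains uniform error bounds for logsplines when the density is continuous and positive. The recent uniform rates of Hou et al. [7], for logsplines with a variation constraint, also require a bounded log-density. Barron and Sheu [2] and Castellan [6] treat Kullback-Leibler and Hellinger loss, and Borwein and Lewis [4] study estimates that match a growing number of moments. Royset and Wets [11] prove hypo-consistency for closed classes under a local integrability condition, which holds for uniformly bounded classes. Boundedness is precisely the issue here. We know of no earlier result that decides it for densities with zeros. For least-squares spline projections, by contrast, zeros are irrelevant and uniform convergence holds for every continuous function [12].

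We settle the question for the two extreme families. The table lists the condition under which convergence holds, both uniformly and in the hypo-distance, for all continuous densities of the stated class that vanish on no interval.

| Order | No soft information, any meshes | $p-1$ continuous derivatives, uniform meshes |
|---|---|---|
| $p=1$ | continuity suffices | continuity suffices |
| $p=2$ | continuity suffices | $C^\infty$ does not suffice |
| $p\ge3$ | $C^\alpha$ suffices if and only if $\alpha\ge\sqrt{p-1}-1$ | $C^\infty$ does not suffice |

Thus the threshold for cubics is $\sqrt2-1$, and Lipschitz continuity suffices exactly up to order five. The first column rests on a sharp inequality for maximum entropy densities. The second shows that positivity cannot be dropped from Stone's theory for any $p\ge2$. Continuously differentiable quadratics, where the failure already occurs, are the model in most of the experiments of [10].

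Two earlier observations are related. Junk [8] showed that a maximum entropy density can use a remote bump of tiny mass to adjust its highest moment. Our counterexamples also use such bumps, but the issue is their height when the target is smooth. Al-Ghattas [1] showed that a correct convex constraint can increase the risk of least squares. Here a correct linear constraint destroys consistency altogether.

Section 2 defines the projections and collects tools. Section 3 establishes the threshold, Section 4 treats soft information, and Section 5 passes to samples.

## 2 Kullback-Leibler Projections

### 2.1 Definitions

A mesh $m$ partitions $[0,1]$ into finitely many cells, the longest having length $|m|$. A sequence of meshes $\{m^k\}$ is an *infinite refinement* if $|m^k|\to0$. The space e-spl$^p(m)$ consists of the functions $s$ that are polynomials of degree at most $p$ inside each cell. At mesh points we give $e^{-s}$ its largest one-sided limit. For $p\ge1$, let $S^p(m)$ be the subspace of functions with $p-1$ continuous derivatives. Let $\mathcal H$ be the set of continuous nonnegative functions on $[0,1]$ that vanish on no interval.

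**Definition 1** (projection). *Let $\mathcal S$ be* e-spl$^p(m)$ *or $S^p(m)$. The projection of $h\in\mathcal H$ is $e^{-s}$, where $s$ minimizes $\int_0^1(hs+e^{-s})$ over $\mathcal S$. We denote it by $\Pi_mh$ in the first case and by $\Pi_m^Sh$ in the second.*

The objective is strictly convex and tends to infinity along every ray, so it has a unique minimizer. The projection $g=e^{-s}$ is characterized by
$$\int Pg=\int Ph\quad\text{for all }P\in\mathcal S. \tag{1}$$
When (1) holds, we say that $g$ and $h$ *match*. Since $1\in\mathcal S$, the projection of a density is a density, and it is the Kullback-Leibler projection of [10, Definition 5]. The penalized form goes back to Silverman [13].

Projections commute with multiplication by positive constants and with affine changes of variable, and $\Pi_m$ acts cell by cell. The *moment map*, which sends $s$ to the functional $P\mapsto\int Pe^{-s}$, is a diffeomorphism onto an open set. Indeed, it is the negative gradient of a function with positive definite Hessian.

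Uniform convergence to a continuous $h$ implies hypo-convergence. Hypo-convergence of $g^k$ to $h$ implies $\limsup g^k(x)\le h(x)$ at every $x$ [9, Chapter 7]. We prove uniform convergence in the positive results and violate this inequality in the negative ones.

For $\alpha>0$ and $l=\lceil\alpha\rceil-1$, set
$$[h]_\alpha=\sup_{x\ne y}\frac{|h^{(l)}(x)-h^{(l)}(y)|}{|x-y|^{\alpha-l}},\qquad \|h\|_\alpha=\|h\|_\infty+[h]_\alpha .$$
The class $C^\alpha$ consists of the functions for which this norm is finite, so $\alpha=1$ means Lipschitz. We write $\omega(h,\cdot)$ for the modulus of continuity. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, $\alpha$ and the order of any derivative being estimated.

### 2.2 Approximation Tools

We use three standard facts about a polynomial $P=\sum a_jx^j$ of bounded degree on an interval $K$; see [5].

- By Markov's inequality, $|K|^j\max_K|P^{(j)}|\lesssim\max_K|P|$.
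- By Remez's inequality, $|P|\gtrsim\max_K|P|$ on a subset of $K$ of measure at least $3|K|/4$.
- By equivalence of norms, $\max_{[0,r]}|P|\asymp r^{-1}\int_0^r|P|\asymp\sum|a_j|r^j$.

We also use that
$$\|\psi^{(i)}\|_\infty\lesssim r^{\alpha-i}\ \text{ for } 0\le i\le\lceil\alpha\rceil,\ \text{ with } r\le1,\quad\text{implies}\quad\|\psi\|_\alpha\lesssim1. \tag{2}$$
Fix an even, smooth probability density $\varphi$ supported on $[-1,1]$ and positive on $(-1,1)$. Let $\varphi_w(x)=w^{-1}\varphi(x/w)$.

**Proposition 1** *For a compact interval $K$, the following hold.*

*(i) If $h\in C^\alpha(K)$ and $K'\subset K$ has measure at least $|K|/2$, then*
$$\max_K|h|\lesssim|K|^{-1}\int_{K'}|h|+[h]_\alpha|K|^\alpha.$$

*(ii) If $y$ is within $2|K|$ of $K$ and $0\le j\le p$, there is a smooth $\psi$, supported inside $K$, with $\int P\psi=P^{(j)}(y)$ for all polynomials of degree at most $p$. It satisfies $\|\psi^{(i)}\|_\infty\lesssim|K|^{-1-j-i}$ for every $i$.*

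**Proof:** For (i), apply Remez's inequality to a Taylor polynomial of $h$. For (ii), choose functions in $C_c^\infty(0,1)$ dual to $1,x,\dots,x^p$, take the appropriate linear combination, and rescale. □

Both counterexamples are assembled from pieces of the following kind.

**Definition 2** (spike). *Let $\mathcal S$ be as in Definition 1 and let $a\in(0,1)$. A nonnegative $f\in C_c^\infty(a,1)$ produces a spike of height $M$ if there are a mesh point $b\in(a,1)$ and $s_*\in\mathcal S$ such that $f$ and $e^{-s_*}$ match on $[b,1]$ and $e^{-s_*(1)}\ge M$. If $\mathcal S=S^p(m)$, we also require that $f=0$ on $[0,b]$ and that at least $p+1$ cells lie between $a$ and $b$.*

**Proposition 2** *Suppose that $\{\mathcal S^k\}$ is a sequence of such spaces, with projections $\Pi^k$, and that $\bar\alpha\in(0,\infty]$. Suppose that for every $\alpha<\bar\alpha$, $a\in(0,1)$ and $M$, and for all sufficiently large $k$, some $f\in C_c^\infty(a,1)$ with $\|f\|_\alpha\le1$ produces a spike of height $M$ for $\mathcal S^k$. Then there is a density $h$, belonging to $C^\alpha$ for all $\alpha<\bar\alpha$ and with its only zero at $1$, such that $\limsup_k\Pi^kh(1)=\infty$.*

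**Proof:** We first show that a spike survives small perturbations. Let $f$ be as in Definition 2, and let $F\ge0$ be continuous and equal to $f$ on $[a,1]$. We claim that, for some $\eta>0$,
$$h\in\mathcal H,\ \ F\le h\le F+\eta\quad\Longrightarrow\quad\text{the projection of $h$ is at least $M/2$ at }1. \tag{3}$$

Put $\Phi_D(s)=\int_D(Fs+e^{-s})$. This is bounded below because the integrand is at least $F-F\log F$. Let $\Phi=\Phi_{[0,1]}$ and $K=[b,1]$. For e-spl$^p(m)$, let $J=[0,b]$. For $S^p(m)$, let $J$ be $[0,b]$ with its last $p+1$ cells removed. In both cases,
$$\Phi\ge\Phi_J+\Phi_K,\qquad\inf\Phi=\inf\Phi_J+\inf\Phi_K .$$
This is clear in the first case. In the second, $F=0$ on the gap between $J$ and $K$. A B-spline is supported on at most $p+1$ cells, so the restrictions of $s$ to $J$ and $K$ can be prescribed independently. Adding large multiples of the B-spline supported on the gap then removes the gap's contribution.

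Suppose that $h_i\in\mathcal H$, $h_i\ge F$, and $\eta_i=\|h_i-F\|_\infty\to0$. Let $e^{-s_i}$ be the projection of $h_i$. Optimality and $-s_i\le e^{-s_i}$ give, for each fixed $s$,
$$\Phi(s_i)\le\int(h_is+e^{-s})+\eta_i\int e^{-s_i}\longrightarrow\Phi(s),$$
since $\int e^{-s_i}=\int h_i$ is bounded. Hence $\{s_i\}$ is a minimizing sequence for $\Phi$, and therefore for $\Phi_K$. The latter is strictly convex on the restrictions to $K$ and is minimized by $s_*$. Thus $s_i\to s_*$ on $K$, which proves (3).

We finish with a gliding hump argument. Take $\alpha_j\uparrow\bar\alpha$, $F_0=0$ and $\eta_0=1$. Suppose that $F_{j-1}\ge0$ is smooth and vanishes near $1$. Choose $a\in(1-1/j,1)$ with $F_{j-1}=0$ on $[a,1]$, and a smooth $\chi$ that is positive on $[0,a)$ and zero on $[a,1]$. Set $F_j=F_{j-1}+\varepsilon\chi+\varepsilon f$, where $\|f\|_{\alpha_j}\le1$ and $f$ produces a spike of height $j/\varepsilon$ for some $\mathcal S^{k_j}$ with $k_j\ge j$. Here $\varepsilon$ is chosen first, so small that
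$$\|F_j-F_{j-1}\|_{\alpha_i}\le2^{-j}\min\{\eta_0,\dots,\eta_{j-1}\}\quad\text{for all } i\le j.$$
Let $\eta_j$ be given by (3) for $F_j$ and $\mathcal S^{k_j}$.

The limit $h$ of the $F_j$ belongs to every $C^{\alpha_i}$, is positive on $[0,1)$, and vanishes at $1$. Moreover, $F_j\le h\le F_j+\eta_j$, so $\Pi^{k_j}h(1)\ge j/2$. Dividing by $\int h$ completes the proof. □

## 3 Consistency and Error Bounds

Without soft information, the problem reduces to a single cell. There the projection is the maximum entropy density with the given moments, and we need to bound its height.

**Proposition 3** (peak inequality). *Suppose that $h\ge0$ is continuous on $[0,1]$, that $s$ is a polynomial of degree at most $p$, and that $g=e^{-s}$ has the same moments as $h$ of orders $0,\dots,p$.*

*(i) If $p\le2$, then $\|g\|_\infty\lesssim\|h\|_\infty$.*

*(ii) If $p\ge3$ and $\alpha\ge\sqrt{p-1}-1$, then $\|g\|_\infty\lesssim\|h\|_\alpha$.*

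**Proof:** Multiply both functions by a constant so that $\min s=0$. Write $H=\max h$ and $\mu=\int g=\int h$. Since $\int h\log(h/g)\ge0$ and $\int hs=\int gs$,
$$\mu\log H+\int gs\ge0. \tag{4}$$

(i) If $s$ is convex with minimizer $x_0$, then $s(x)\le(x-x_0)s'(x)$, and integration by parts gives $\int gs\le\mu$. This is the familiar entropy bound for log-concave densities [3]. By (4), $H\ge1/e$.

Otherwise $s$ is concave. After a reflection, $s=bx+ax(1-x)$ with $a,b\ge0$. With $A=1+a+b$, we have $\mu\gtrsim1/A$ and $\int x(1-x)g\lesssim A^{-2}$. At most half the mass of $h$ lies within $\mu/(4H)$ of an endpoint, so $\int x(1-x)h\gtrsim\mu^2/H$. The two integrals are equal, and hence $H\gtrsim1$.

(ii) Let $\beta=1+\alpha$, so that $\beta^2\ge p-1$. We proceed in five steps.

*Step 1: normalization.* After a translation and a reflection, $s=\sum_{j=1}^pa_jx^j\ge0$ on an interval $J\supset[0,1/2]$ of length one. If $|a_p|>1+\sum_{j<p}|a_j|$, replace $x$ by $tx$, with $t\in(0,1)$ chosen to give equality. This lengthens $J$, preserves the matching and (4), and does not increase $\delta:=\|h\|_\alpha$. With
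$$A=1+\sum_{j<p}|a_j|,$$
we now have $|a_p|\le A$, with equality if $|J|>1$. It suffices to prove $\delta\gtrsim1$.

Let $\bar s(r)=\sum_j|a_j|r^j$. Then $\bar s(r)/r$ is nondecreasing, and $\bar s(r)\le2Ar$ for $r\le1$. In particular, $\mu\gtrsim1/A$. If $x\in J$ and $|x|\ge2$, then $|a_p|=A$, so $s(x)\ge A|x|^p/2$. It follows that $\int_J(1+s)e^{-s/2}\lesssim1$, and (4) gives $H\ge e^{-CA}$. We may therefore assume that $A$ exceeds any given constant. Put
$$\sigma=A^{-1/(p-1)},\qquad E=\delta\sigma^\beta.$$

*Step 2: level sets.* The polynomial $s/A$ lies in the compact set
$$\Big\{\sum_{j=1}^pb_jx^j\ :\ \tfrac12\le\sum_{j<p}|b_j|\le1,\ |b_p|\le1\Big\}.$$
No member of this set has a zero of multiplicity $p$, because each vanishes at $0$ and none is a multiple of $x^p$. Hence, for some $c\in(0,1)$ depending only on $p$,
$$\max_{0\le j<p}|s^{(j)}(y)|\ge2cA\quad\text{for }|y|\le2.$$
The set $G=\{x\in J:s(x)\le cA\}$ lies in $[-2,2]$, and at its points the maximum is attained with $j\ge1$.

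For any $t$, the set $G\cap\{t\le s\le t+1\}$ is a union of boundedly many intervals. Apply Markov's inequality to $s-t$ on one of them. Its length $\ell$ satisfies $A\ell^j\lesssim1$ for some $1\le j<p$, so $\ell\lesssim\sigma$. Outside $G$, we have $\int_{J\setminus G}(1+s)g\lesssim e^{-cA/2}$.

Summing over levels gives $\mu\lesssim\sigma$. Thus $L:=\log(\sigma/\mu)$ satisfies $-C\le L\le\log A$. Summing over the levels above $L$ gives
$$\int g(s-L)_+\lesssim\sigma e^{-L}+e^{-cA/2}\lesssim\mu. \tag{5}$$

*Step 3: bounds on $h$.* By (4) and (5), $\log H+L\ge-C$, that is, $\mu\lesssim H\sigma$. Apply Proposition 1(i) on an interval of length $C'\sigma$ that contains a maximizer of $h$. For a sufficiently large constant $C'$, the integral term contributes at most $H/2$. Hence $H\lesssim\delta\sigma^\alpha$ and
$$\mu\lesssim H\sigma\lesssim E. \tag{6}$$
By the matching of moments,
$$\int h(s-L)_+=\int g(s-L)+\int h(L-s)_+\le C\mu+H\int e^{L-s}=C\mu+H\sigma.$$
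Consequently,
$$\int h\,(s-\log A)_+\lesssim E. \tag{7}$$

*Step 4: two radii.* Define $\tau$ and $r$ by
$$\bar s(\tau)=1,\qquad\bar s(r)r^\beta=\sigma^\beta.$$
For large $A$, we have $\tau<1/2$ and $r<1$. Since $g\ge1/e$ on $[0,\tau]$, (6) gives $\tau\lesssim\delta\sigma^\beta$. We may assume $\tau\le\sigma^\beta/2$, since otherwise $\delta\gtrsim1$.

The hypothesis on $\alpha$ enters here. From $\sigma^\beta\le2Ar^{1+\beta}$ we obtain
$$r^{1+\beta}\ge\tfrac12\sigma^{\beta+p-1}\ge\tfrac12\sigma^{\beta+\beta^2},\qquad\text{so}\qquad r\ge\tfrac12\sigma^\beta\ge\tau. \tag{8}$$
It follows that $\bar s(r)\ge r/\tau\ge r\sigma^{-\beta}$, and so $r^{1+\beta}\le\sigma^{2\beta}$. Therefore $r\le\sigma$ and
$$\bar s(r)=(\sigma/r)^\beta\ge A^\theta,\qquad\theta=\frac{\alpha}{(\beta+1)(p-1)}>0.$$

Let $R=r\log A$, which is at most $1/2$ for large $A$. For $\rho\in\{r,R\}$, put $K_\rho=J\cap[-\rho,\rho]$. By Remez's inequality, $s-\log A\gtrsim\bar s(r)$ on at least half of $K_\rho$. By (7), the integral of $h$ over that subset is at most a constant times $E/\bar s(r)$. Since $\delta r^\beta=E/\bar s(r)$, Proposition 1(i) yields
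$$\int_{K_\rho}h\lesssim(\rho/r)^\beta\,\frac{E}{\bar s(r)}. \tag{9}$$

*Step 5: a test polynomial.* Let $d=1$ if $0$ is an endpoint of $J$. Otherwise let $d=2$, and note that $a_1=0$. In both cases $P=s/x^d$ is a polynomial, nonnegative on $J$.

On $K_r$, we have $P\le r^{-d}\bar s(r)$. Elsewhere, $P\le r^{-d}(s-\log A)_++|x|^{-d}\log A$. Using (9), (7) and (6),
$$\int Ph\lesssim r^{-d}E+r^{-d}\log A\int_{K_R}h+R^{-d}\mu\log A\lesssim r^{-d}E\big(1+(\log A)^{1+\beta}A^{-\theta}\big)\lesssim r^{-d}E.$$
On the other hand,
$$\int Pg\ge e^{-1}\tau^{-d}\int_0^\tau s\gtrsim\tau^{1-d}\ge r^{1-d}.$$
The two integrals are equal. By (8), $r\lesssim E=\delta\sigma^\beta\le2\delta r$, and thus $\delta\gtrsim1$. □

The next result shows that the exponent cannot be lowered. In the construction, a low bump at one end of the cell absorbs the error made by flattening a spike at the other end.

**Proposition 4** *Suppose that $p\ge3$ and $0<\alpha<\sqrt{p-1}-1$. Then there are nonnegative $f\in C_c^\infty(-1,1)$ with $\|f\|_\alpha\lesssim1$, and polynomials $s$ of degree at most $p$, such that $f$ and $e^{-s}$ have the same moments on $[0,1]$ of orders $0,\dots,p$ and $e^{-s(1)}$ is arbitrarily large.*

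**Proof:** Let $\beta=1+\alpha$. Let $\eta\in(0,1)$ be a small constant, to be fixed below, and let $\sigma\to0$. Set
$$A=\sigma^{1-p},\qquad w=\sigma^{(\beta+p-1)/(1+\beta)},\qquad M=\eta Aw^\beta=\eta\,\sigma^{(\beta^2-(p-1))/(1+\beta)}.$$
Then $M\to\infty$ and $1/A\le w\to0$. Define
$$g(x)=\sigma^\alpha\exp\big(-Ax^{p-1}(1-x)+\Lambda x\big),\qquad\Lambda=\log(M\sigma^{-\alpha}).$$
We have $g(1)=M$, and $0\le\sigma\Lambda\le1$ for small $\sigma$.

Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $[0,1/3]$, is supported in $(-\sigma,1/2)$, and satisfies $\|\chi^{(i)}\|_\infty\lesssim\sigma^{-i}$. In the variable $u=x/\sigma$, the exponent of $g$ is $-u^{p-1}(1-\sigma u)+\sigma\Lambda u$. On the support of $\chi$, it is at most $C-|u|^{p-1}/4$, and its $u$-derivatives are $O((1+|u|)^p)$. Hence $\|(\chi g)^{(i)}\|_\infty\lesssim\sigma^{\alpha-i}$.

On $[1/3,1]$, we have $g(x)\le M\exp(-3^{1-p}A(1-x))$. Therefore
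$$\int_0^1(1-\chi)g\lesssim M/A,\qquad\int_0^1(1-x)(1-\chi)g\lesssim M/A^2.$$
Put $\phi=\varphi_w(\cdot-1+2w)$. Choose $\kappa>0$ so that $D=(1-\chi)g-\kappa\phi$ satisfies $\int_0^1x^pD=0$. Then $\kappa\lesssim M/A=\eta w^\beta$. For $0\le j<p$,
$$\Big|\int_0^1x^jD\Big|=\Big|\int_0^1(x^j-x^p)D\Big|\lesssim\eta w^{1+\beta}=\eta\sigma^{\beta+p-1}.$$

Apply Proposition 1(ii) with $K=[0,\sigma]$, $y=0$ and $j\le p-1$. We obtain a smooth $\psi$, supported in $(0,\sigma)$, that has the same moments as $D$ of orders $0,\dots,p$ and satisfies $\|\psi^{(i)}\|_\infty\lesssim\eta\sigma^{\alpha-i}$. The implied constants do not depend on $\eta$. Since $g\ge\sigma^\alpha/e$ on $[0,\sigma]$, a small $\eta$ makes
$$f=\chi g+\kappa\phi+\psi$$
nonnegative. This function has the same moments as $g$, and (2) bounds each of its three terms. □

**Theorem 1** (consistency without soft information). *The following hold.*

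*(i) If $p\le2$ and $h\in\mathcal H$, then $\|\Pi_mh-h\|_\infty\lesssim\omega(h,|m|)$ for every mesh.*

*(ii) If $p\ge3$, $\alpha\ge\sqrt{p-1}-1$ and $h\in\mathcal H\cap C^\alpha$, then $\|\Pi_mh-h\|_\infty\lesssim\|h\|_\alpha|m|^{\min\{\alpha,1\}}$ for every mesh.*

*(iii) If $p\ge3$ and $\{m^k\}$ is any infinite refinement, there is a density $h$, belonging to $C^\alpha$ for all $\alpha<\sqrt{p-1}-1$ and with its only zero at $1$, such that $\limsup_k\Pi_{m^k}h(1)=\infty$. Along a subsequence, all maximizers of $\Pi_{m^k}h$ converge to this zero.*

**Proof:** Consider a cell of length $\ell$, on which $h$ has minimum $c$ and oscillation $\omega$. Rescale the cell to $[0,1]$. The inverse moment map is smooth near the constant function one. Hence there is $\eta>0$, depending only on $p$, such that $\omega\le\eta c$ implies $|\Pi_mh-h|\lesssim\omega$ on the cell.

If $\omega>\eta c$, then $h\lesssim\omega$ on the cell. Proposition 3 gives $\Pi_mh\lesssim\omega$ in case (i), and $\Pi_mh\lesssim\omega+[h]_\alpha\ell^\alpha$ in case (ii). Since $\omega\lesssim\|h\|_\alpha\ell^{\min\{\alpha,1\}}$, both conclusions follow.

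For (iii), transfer the functions of Proposition 4 affinely so that $[0,1]$ becomes the last cell, of length $\ell$. Multiply them by a small constant times $\ell^\alpha$. They are then supported in $(1-2\ell,1)$, have norm at most one, and produce spikes of arbitrary height. Proposition 2 supplies $h$. Since $h$ is positive on $[0,1)$, the first paragraph of this proof gives uniform convergence on every $[0,a]$ with $a<1$. The assertion about maximizers follows. □

The rate in (ii) cannot be improved. By scaling, it is attained on the first cell of a uniform mesh when $h$ is proportional to $x^{\min\{\alpha,1\}}$. The failure in (iii) is invisible to the Kullback-Leibler divergence. That divergence tends to zero for every density in $\mathcal H$, because $\log(h+\varepsilon)$ can be approximated uniformly by splines.

## 4 Soft Information

One might expect smoothness constraints to suppress spikes. For $p\ge2$, they instead couple the cells, so that the compensation used in Proposition 4 can pass along a chain and grow geometrically.

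**Proposition 5** *Suppose that $p\ge2$. Let $\mathcal S_n$ be the space of $p-1$ times continuously differentiable splines of degree at most $p$ on $[0,2n+1]$ with integer knots. For all large $n$, there are $s\in\mathcal S_n$ and a nonnegative $f\in C_c^\infty(0,2n+1)$ such that $f$ and $e^{-s}$ match on $\mathcal S_n$, and*
$$e^{-s(2n+1)}=e^{\sqrt n},\qquad\|f^{(i)}\|_\infty\lesssim n^{2i+4}\ \text{ for every }i\ge0.$$

**Proof:** *Step 1: a growing nonnegative spline.* For $P\in\mathcal S_n$, let $U_j=(P^{(i)}(2j)/i!)_{i=0}^{p-1}$. If $U_0=(u_i)$, then on $[0,2]$,
$$P(x)=\sum_{i<p}u_ix^i+ax^p+b(x-1)_+^p.$$
Let $z=1+\xi$ with $0<\xi<1/2$. The linear part of the map $(a,b)\mapsto(P(z),P'(z))$ has determinant $p(z\xi)^{p-1}\ne0$. The conditions $P(z)=P'(z)=0$ thus determine $a$ and $b$, and they define a matrix $T$ with $U_1=TU_0$.

Impose these conditions, and let $U_0$ be nonnegative and nonzero. For $y\ge1/2$,
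$$y^pP(1/y)=V(y)+a+b(1-y)_+^p,\qquad V(y)=\sum_{i<p}u_iy^{p-i}. \tag{10}$$
This function has a double zero at $y_0=1/z$, so
$$b=\frac{V'(y_0)}{p(1-y_0)^{p-1}},\qquad a=-V(y_0)-\frac{(1-y_0)V'(y_0)}p.$$
Hence $b\gtrsim\xi^{1-p}|U_0|$ and $|a|\lesssim|U_0|$, uniformly in $\xi$. The $i$th component of $U_1$ is $\binom pib+O(|U_0|)$. We fix $\xi$, depending only on $p$, so small that every entry of $T$ is at least two.

By the Perron-Frobenius theorem, $Tv=\lambda v$ for some $\lambda\ge2$ and some $v$ with positive entries, and $\|T^j\|\lesssim\lambda^j$. The function (10) is convex, with positive second derivative at $y_0$. For $U_0=v$, it follows that $P(x)\asymp(x-z)^2$ on $[0,2]$.

Put $z_j=z+2j$. Define $Q\in\mathcal S_n$ by $U_0=v$, double zeros at $z_0,\dots,z_{n-1}$, and $Q(2n+1)=0$. Then
$$Q(x)\asymp\lambda^j(x-z_j)^2\ \text{ on }[2j,2j+2],\qquad Q(2n+t)=\lambda^n\sum_{i<p}v_i(t^i-t^p)\asymp\lambda^n(1-t)\ \text{ for }t\in[0,1].$$

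For arbitrary $P\in\mathcal S_n$, let $e_j=|P(z_j)|+|P'(z_j)|$ and
$$\mathcal N(P)=|U_0|+\sum_{j<n}\lambda^{-j}e_j+\lambda^{-n}|P(2n+1)|.$$
We have $U_{j+1}=TU_j+O(e_j)$, and so $|U_j|\lesssim\lambda^j\mathcal N(P)$. Consequently, for $0\le j\le n$,
$$|P|+|P'|+|P''|\lesssim\lambda^j\mathcal N(P)\quad\text{a.e. on }[2j,2j+2]\cap[0,2n+1]. \tag{11}$$

*Step 2: the exponential spline.* Let $M=e^{\sqrt n}$, $\gamma=\frac14\log\lambda$ and $\kappa=\log M+\gamma(2n+1)$. Define
$$g(x)=\exp\big(-Q(x)-\gamma x+\kappa(x-2n)_+^p\big).$$
Then $g(2n+1)=M$. Also, $g\asymp1$ on $[0,1]$ and $g\le1$ on $[0,2n]$. For $j<n$,
$$\int_{2j}^{2j+2}g\lesssim\lambda^{-j},\qquad g(x)\gtrsim\lambda^{-j/2}\ \text{ if }|x-z_j|\le\xi\lambda^{-j/2}. \tag{12}$$
Since $\kappa=O(n)$, we have $\log(M/g(2n+t))\asymp\lambda^n(1-t)$ on the last cell for large $n$. Therefore
$$\varepsilon:=\int_{2n}^{2n+1}g\asymp M\lambda^{-n},\qquad\int_{2n}^{2n+1}(2n+1-x)g\lesssim M\lambda^{-2n}. \tag{13}$$

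*Step 3: smoothing.* Let $\rho=n^{-2}$, $w=M^{-2}$ and $y=2n+1-2w$. Set
$$f_0=(g1_{[2\rho,2n]})*\varphi_\rho+\varepsilon\varphi_w(\cdot-y).$$
Then $\int P(g-f_0)=\int_0^{2\rho}Pg+D(P)$, where
$$D(P)=\int_{2\rho}^{2n}(P-P*\varphi_\rho)g+\int_{2n}^{2n+1}\big(P-(P*\varphi_w)(y)\big)g.$$
Because $\varphi$ is even and $P'$ is Lipschitz, $|P-P*\varphi_\rho|$ is at most $\rho^2$ times a local bound on $|P''|$. By (11)–(13),
$$|D(P)|\lesssim\big(n\rho^2+Mw+M\lambda^{-n}\big)\mathcal N(P)\lesssim n^{-3}\mathcal N(P).$$
The duality between $\ell^1$ and $\ell^\infty$ now gives coefficients, all of size $O(n^{-3})$, such that
$$D(P)=\langle\zeta,U_0\rangle+\sum_{j<n}\lambda^{-j}\big(c_jP(z_j)+c_j'P'(z_j)\big)+\lambda^{-n}c_nP(2n+1).$$

*Step 4: restoring the moments.* We use Proposition 1(ii) to represent each term by a smooth function supported inside a single cell, and check that it is small compared with $f_0$.

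The functional $\int_0^{2\rho}Pg+\langle\zeta,U_0\rangle$ involves only the first cell. It is represented on $[1/4,3/4]$ by a function of size $O(n^{-2})$, while $f_0\gtrsim1$ there.

For $j<n$, let $r_j=\max\{\rho/2,\ \xi\lambda^{-j/2}/4\}$ and $K_j=[z_j-r_j,z_j+r_j]$. We claim that $f_0\gtrsim\lambda^{-j}/r_j$ on $K_j$. If the second term attains the maximum, the convolution at a point of $K_j$ uses only points covered by the lower bound in (12). Otherwise, the interval of radius $\xi\lambda^{-j/2}/8$ about $z_j$ has $g$-mass at least a constant times $\lambda^{-j}$, and it lies within $3\rho/4$ of every point of $K_j$. The claim holds in both cases. The $j$th term is represented on $K_j$ by a function whose size is at most a constant times
$$n^{-3}\lambda^{-j}r_j^{-2}\lesssim n^{-1}\lambda^{-j}/r_j.$$

The last term is represented on $[y-w/2,y+w/2]$ by a function of size $O(n^{-3}\lambda^{-n}/w)$, while $f_0\gtrsim M\lambda^{-n}/w$ there.

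These functions have disjoint supports. Adding them to $f_0$ gives, for large $n$, a nonnegative $f\in C_c^\infty(0,2n+1)$ that matches $g$. Finally,
$$\|f^{(i)}\|_\infty\lesssim\rho^{-i-2}+M\lambda^{-n}w^{-i-1}=n^{2i+4}+e^{(2i+3)\sqrt n}\lambda^{-n}\lesssim n^{2i+4}.\qquad\square$$

**Theorem 2** (consistency under maximal smoothness). *Suppose that $\{m^k\}$ is an infinite refinement consisting of uniform meshes.*

*(i) If $p=1$, then $\Pi^S_{m^k}h\to h$ uniformly for every $h\in\mathcal H$.*

*(ii) If $p\ge2$, there is a density $h\in C^\infty[0,1]$, with its only zero at $1$, such that $\limsup_k\Pi^S_{m^k}h(1)=\infty$.*

**Proof:** We begin with (ii). Fix $\alpha$ and $a\in(0,1)$. For a uniform mesh with $N$ cells, let $n=\lfloor(1-a)N/4\rfloor$, and transfer Proposition 5 to the last $2n+1$ cells. For large $N$, this produces a spike of height $e^{\sqrt n}$ in the sense of Definition 2. The norm $\|f\|_\alpha$ grows at most polynomially in $N$. After division by this norm, the height still tends to infinity. Proposition 2 applies with $\bar\alpha=\infty$.

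For (i), rescale so that the mesh points are $0,\dots,N$. Let $g=e^q$ be the projection, and let $B_j$ be the hat function at $j$. Indices and intervals are restricted to $[0,N]$. If $q\le V$ on the support of $B_j$, then $q\le V-(V-q(j))B_j$ there, and so
$$\int gB_j\lesssim e^V(1+V-q(j))^{-2}. \tag{14}$$

Fix a mesh point $i_0$, and let the mesh point $i$ maximize $q(i)-|i-i_0|$. Then $q\le V:=q(i)+2$ on $[i-2,i+2]$. Put $b=\min_{j=i\pm1}(V-q(j))$ and $H_i=\max_{[i-1,i+1]}h$. Integration over the cell toward the minimizing neighbor gives
$$\mu:=\int hB_i=\int gB_i\gtrsim e^V/(1+b).$$
On $[i-1,i+1]$, the function $h$ has mass at least $\mu$ and is at most $H_i$, and $|x-i|=B_{i-1}+B_{i+1}$. Using (1) and (14),
$$\frac{\mu^2}{4H_i}\le\int_{i-1}^{i+1}|x-i|h\le\int g(B_{i-1}+B_{i+1})\lesssim\frac{e^V}{(1+b)^2}.$$
Thus $e^V\lesssim H_i$, and $g(i_0)\lesssim e^{-|i-i_0|}H_i$. In the original variable, this shows that at every mesh point
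$$g\le Ch+C\sup_{l\ge0}e^{-l}\omega\big(h,(l+1)/N\big)=Ch+o(1). \tag{15}$$

Suppose that uniform convergence fails. Since $g$ is monotone on each cell, there is a subsequence with mesh points $x_N\to x^*$ at which $g(x_N)$ stays away from $c:=h(x^*)$. By (15), $c>0$.

Center the integer coordinates at $x_N$. For each fixed $j$, (15) bounds $\limsup q(j)$ above. Then (14) and $\int gB_j=\int hB_j$ bound $\liminf q(j)$ below. Both bounds are independent of $j$. Along a further subsequence, $q-\log c$ therefore converges to a bounded linear spline $v$ on a line or half-line, with $v(0)\ne0$ and $\int(e^v-1)B_j=0$ for every $j$.

Testing against $\sum_{|j|\le n}v(j)B_j$ gives
$$\int_{|x|\le n}v^2\le C_v\int_{n\le|x|\le n+1}v^2,$$
where $C_v$ depends only on $\|v\|_\infty$. The right side is bounded, so $v\in L^2$. The right side then tends to zero, which forces $v=0$, a contradiction. □

For $p=2$, the density in Theorem 2(ii) is recovered uniformly by the unconstrained projections, by Theorem 1(i). Adding the true information that it is continuously differentiable makes the projections unbounded. We do not determine what happens when fewer than $p-1$ continuous derivatives are imposed.

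## 5 Maximum Likelihood Estimators

Let $X^1,X^2,\dots$ be independent with density $h^0\in\mathcal H$. The estimator based on a space $\mathcal S$ and $\nu$ observations is $e^{-s}$, where $s$ minimizes $\nu^{-1}\sum_{i\le\nu}s(X^i)+\int e^{-s}$ over $\mathcal S$. It exists and is unique whenever the empirical moments lie in the range of the moment map.

**Theorem 3** (estimators). *The following hold.*

*(i) For any sequence of spaces $\mathcal S^k$ as in Definition 1, with projections $\Pi^k$, there are integers $\nu_k$ with the following property. If $k(\nu)\to\infty$ and $\nu\ge\nu_{k(\nu)}$ for large $\nu$, then almost surely the estimator $h^\nu$ based on $\mathcal S^{k(\nu)}$ exists for large $\nu$, and $\|h^\nu-\Pi^{k(\nu)}h^0\|_\infty\to0$.*

*(ii) Suppose that $h^0\in C^\alpha$, with $\alpha>0$ and $(1+\alpha)^2\ge p-1$, and let $\alpha'=\min\{\alpha,1\}$. Suppose that $\{m^\nu\}$ is an infinite refinement in which, for large $\nu$, every cell of $m^\nu$ has probability at least $\nu^{-\gamma}$, where $0<\gamma<\alpha'/(2(p+1+\alpha))$. Then almost surely the estimator $h^\nu$ based on* e-spl$^p(m^\nu)$ *exists for large $\nu$, and $\|h^\nu-h^0\|_\infty=O(|m^\nu|^{\alpha'})$.*

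**Proof:** (i) For fixed $k$, the strong law and the continuity of the inverse moment map show that the estimator eventually exists and converges uniformly to $\Pi^kh^0$. Choose $\nu_k$ so that, with probability at least $1-2^{-k}$, it exists and is within $1/k$ of $\Pi^kh^0$ for all $\nu\ge\nu_k$. The Borel-Cantelli lemma gives the conclusion.

(ii) Here constants may depend on $h^0$. Let $\pi=\nu^{-\gamma}$. Each cell $K$ has length at least a constant times $\pi$, and $\max_Kh^0\ge\pi$. By Hölder continuity, $K$ contains an interval $K'$ of length $r\asymp\pi^{1/\alpha'}$ on which $h^0\ge\pi/2$. Fix $y\in K'$.

There are at most $\nu$ cells. Hoeffding's inequality and the Borel-Cantelli lemma show that, almost surely for large $\nu$, the empirical mean of $(X-y)^j1_K(X)$ is within $t=3\sqrt{\log\nu/\nu}$ of its expectation, for all cells and all $j\le p$.

Proposition 1(ii) represents these errors by smooth functions supported in the intervals $K'$. Their sum $\psi$ satisfies $\|\psi^{(i)}\|_\infty\lesssim tr^{-1-p-i}$. By the condition on $\gamma$, this is $o(r^{\alpha-i})$. Thus $\|\psi\|_\infty=o(\pi)$, and $\|\psi\|_\alpha\to0$ by (2).

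Hence $h^0+\psi$ belongs to $\mathcal H$ and has exactly the empirical moments, so $h^\nu=\Pi_{m^\nu}(h^0+\psi)$. Theorem 1 and $\pi\lesssim|m^\nu|$ complete the proof. □

If $k(\nu)$ in (i) takes every sufficiently large integer value, then $\limsup h^\nu(1)=\infty$ almost surely for the densities of Theorems 1(iii) and 2(ii). Refining the mesh more slowly is therefore no remedy. In particular, the condition on $\alpha$ in (ii) cannot be weakened, however small $\gamma$ is taken. We make no claim that the bound on $\gamma$ is optimal.

## References

[1] O. Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.

[2] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19:1347–1369, 1991.

[3] S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57:4940–4954, 2011.

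[4] J. M. Borwein and A. S. Lewis. On the convergence of moment problems. *Transactions of the American Mathematical Society*, 325:249–271, 1991.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] G. Castellan. Density estimation via exponential model selection. *IEEE Transactions on Information Theory*, 49:2052–2060, 2003.

[7] Y. Hou, Z. Zhao, Y. Li, and M. van der Laan. HAL-MLE log-splines density estimation (Part I: Univariate). arXiv:2602.16259, 2026.

[8] M. Junk. Domain of definition of Levermore's five-moment system. *Journal of Statistical Physics*, 93:1143–1167, 1998.

[9] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[10] J. O. Royset and R. J-B Wets. Nonparametric density estimation via exponential epi-splines: Fusion of soft and hard information. Manuscript, April 29, 2013.

[11] J. O. Royset and R. J-B Wets. Variational analysis of constrained M-estimators. *Annals of Statistics*, 48:2759–2790, 2020.

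[12] A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Mathematica*, 187:59–137, 2001.

[13] B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10:795–810, 1982.

[14] C. J. Stone. Uniform error bounds involving logspline models. In *Probability, Statistics, and Mathematics: Papers in Honor of Samuel Karlin*, pages 335–355. Academic Press, 1989.

[15] C. J. Stone. Large-sample inference for log-spline models. *Annals of Statistics*, 18:717–741, 1990.
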